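# What Can GRIL Learn? The Expressive Power of Worms under Learned Filtrations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Rank Invariant Landscape (GRIL) of Xin, Mukherjee, Samaga and Dey vectorizes a 2-parameter persistence module through its generalized ranks over intervals called $\ell$-worms. We ask which inputs GRIL can tell apart when the filtration is learned by message passing. We show that 2-worms are then as expressive as all intervals of the plane together, in every homology degree. On graphs, they are strictly more expressive than learned 1-parameter persistence at every fixed network depth. At unlimited depth the advantage disappears, and both methods only count connected components. This collapse fails for clique complexes. On graphs it extends to three or more parameters exactly when the coefficient field has characteristic zero. Over $\mathbb Z_2$, one coordinate of 3-parameter GRIL, on a fixed filtration defined by four vertex labels, separates $n$-vertex graphs that require Weisfeiler–Leman dimension $\Omega(n)$.

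## 1 Introduction

Message-passing Graph Neural Networks (GNNs) distinguish no more graphs than the 1-dimensional Weisfeiler–Leman (WL) test (Xu et al., 2019; Morris et al., 2019). Persistent homology is a common remedy, and its filtration can be learned with the network (Hofer et al., 2020). For one parameter, much is known about the resulting expressive power. It exceeds 1-WL (Horn et al., 2022). Immonen et al. (2023) characterized the graphs separated by vertex-color and by edge-color filtrations. Ballester and Rieck (2024) matched every level of the WL hierarchy, using filtrations whose values already encode the outcome of the test.

To exploit a second parameter, Xin et al. (2023) introduced GRIL. On their HourGlass dataset it outperforms both GNNs and 1-parameter persistence. In their ablation, accuracy improves from worm length $\ell=1$ to $\ell=2$, but not from $2$ to $3$. They propose learning the bi-filtration with a GNN, which D-GRIL later implemented (Mukherjee et al., 2024).

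For a *fixed* bi-filtration, generalized ranks are finer than ordinary ranks, and more intervals give more information (Kim and Mémoli, 2021; Clause et al., 2022). These comparisons do not carry over to learned filtrations, since a weaker invariant may compensate by choosing another filtration. We therefore ask: **when the filtration is learned, what is gained from longer worms and from more parameters?** To our knowledge this has not been studied. We answer it as follows.

- **Length two suffices.** Learned 1-worms are equivalent to learned 1-parameter persistence. Learned 2-worms are equivalent to the learned generalized rank invariant over all intervals of $\mathbb R^2$ (Theorem 3.4).
- **On graphs, the second parameter only saves depth.** With no message passing, 2-worms separate $n$-vertex trees on which 1-parameter persistence needs $\Omega(n)$ layers (Theorem 5.1). At unlimited depth the two methods separate the same graphs, and 2-WL bounds both (Theorem 3.6, Corollary 3.7).
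- **On clique complexes, no depth replaces the second parameter.** Twenty vertices suffice to show this (Theorem 5.2).
- **A third parameter escapes the WL hierarchy, but only in positive characteristic** (Theorem 5.3, Corollary 5.4). The filtration is a lookup table on vertex labels, so the power comes from the generalized rank itself.

The proofs also give a linear-time algorithm for the generalized rank of a graph over a planar worm.

## 2 Background

Homology is taken over a fixed field $\mathbb F$. Complexes are finite and simplicial, and a graph is a complex of dimension at most 1. Simplices may carry labels.

A *filtration function* $f:X\to\mathbb R^d$ satisfies $f(\tau)\le f(\sigma)$ for $\tau\subseteq\sigma$. It defines subcomplexes $X_{\mathbf q}=\{\sigma: f(\sigma)\le\mathbf q\}$. It is *lower-star* if $f(\sigma)$ is the coordinatewise maximum of $f$ over the vertices of $\sigma$. We write $\mathbf 1=(1,\dots,1)$.

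**Definition 2.1 (Generalized rank; Kim and Mémoli, 2021).** An *interval* $I\subseteq\mathbb R^d$ is a nonempty order-convex set that is connected as a poset. A *section* over $I$ is a family of classes $s_{\mathbf q}\in H_i(X_{\mathbf q})$, $\mathbf q\in I$, compatible with inclusions. The sections form the limit over $I$, and
$$\mathsf{rk}^f_i(I)=\operatorname{rank}\Big(\varprojlim_I H_i(X_\bullet)\to\varinjlim_I H_i(X_\bullet)\Big).$$

This rank is additive on direct sums and cannot increase when $I$ grows.

**Definition 2.2 (Worm, GRIL).** For $\mathbf p\in\mathbb R^d$, $\delta>0$ and an integer $\ell\ge1$, the *$\ell$-worm* is
$$W^\ell_\delta(\mathbf p)=\Big\{\mathbf p+\alpha+\beta:\ \sum_j\alpha_j=0,\ \|\alpha\|_\infty\le(\ell-1)\delta,\ \|\beta\|_\infty\le\delta\Big\}.$$
With $\sup\emptyset=0$, GRIL is the function
$$\lambda^f_i(\mathbf p,k,\ell)=\sup\{\delta>0:\mathsf{rk}^f_i(W^\ell_\delta(\mathbf p))\ge k\}.$$

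For $d=2$ this is the definition of Xin et al. (2023), and
$$W^\ell_\delta(\mathbf 0)=\{(x,y):|x|,|y|\le\ell\delta,\ |x+y|\le2\delta\}.$$
For $d\ge3$ it is our extension of their definition. For $\ell=1$ it gives the landscapes of Bubenik (2015) and Vipond (2020).

**Remark 2.3.** Worms are intervals for every $d$. Take $\mathbf p=\mathbf 0$, and suppose $\alpha-\delta\mathbf 1\le\mathbf q\le\alpha'+\delta\mathbf 1$ with $\alpha,\alpha'$ as in the definition. The box $\{\gamma:\|\gamma-\mathbf q\|_\infty\le\delta,\ \|\gamma\|_\infty\le(\ell-1)\delta\}$ is nonempty. Its lower corner is at most $\alpha'$ and its upper corner is at least $\alpha$. So it contains a point of coordinate sum zero, which proves order-convexity.

Moreover, *the part of a worm above any point $\mathbf g$ is connected or empty*. Given two of its points, raise each to the top corner of its cube. The segment joining these corners consists of top corners above $\mathbf g$. Divide it into steps of length at most $2\delta$. The meet of two consecutive points then lies in the worm and above $\mathbf g$.

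**Remark 2.4.** GRIL determines the rank over $W^\ell_{\delta}(\mathbf p)$ whenever that rank is locally constant in $\delta$. By monotonicity, it equals $\#\{k:\lambda^f_i(\mathbf p,k,\ell)\ge\delta\}$.

We now define learned filtrations. To compare labeled complexes $X$ and $X'$, we work on $Z=X\sqcup X'$.

**Definition 2.5 (Learnable).** The color $c_0(\sigma)$ consists of the label of $\sigma$ and the multiset of labels of its vertices. The color $c_{r+1}(\sigma)$ consists of $c_r(\sigma)$ and the multiset of $c_r$-colors of the facets and cofacets of $\sigma$. The partition into colors stabilizes within $|Z|$ rounds, and we call the stable coloring $c_\infty$.

For $0\le r\le\infty$, a filtration function on $Z$ is *$r$-learnable* if it is constant on the classes of $c_r$. A subcomplex of $Z$ is *$r$-learnable* if it is a union of such classes.

This is the usual model of message passing. A network gives equal outputs to equal colors, and on a given finite input it can give arbitrary outputs to distinct colors (Xu et al., 2019; Morris et al., 2019). On graphs, one GNN layer corresponds to two rounds, and $c_\infty$ restricts to the stable 1-WL coloring of the vertices.

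We say that a quantity defined on $Z$ *differs* if its values on $X$ and on $X'$ are different.

**Definition 2.6 (Expressive power).** $\mathsf{GRIL}_r(d,\ell)$ is the set of pairs $(X,X')$ for which $\lambda_i^f(\mathbf p,k,\ell)$ differs for some $r$-learnable $f:Z\to\mathbb R^d$ and some $i,\mathbf p,k$. Likewise, $\mathsf{PH}_r$ is the set of pairs for which a barcode of some $r$-learnable $f:Z\to\mathbb R$ differs.

Both sets grow with $r$. By $k$-WL we mean the folklore $k$-dimensional test. It fails to distinguish two graphs exactly when they satisfy the same sentences of $C^{k+1}$, first-order logic with counting quantifiers and $k+1$ variables (Cai et al., 1992).

**Overview:** We first show that a generalized rank in the plane depends on only four subcomplexes, and that a 2-worm can realize any such quadruple. On graphs, this reduces the rank to the existence of certain paths, which message passing eventually detects. With three parameters, sections can instead encode a system of linear equations. Averaging makes its solvability visible to message passing in characteristic zero. In positive characteristic it can encode the Cai–Fürer–Immerman problem.

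## 3 Expressive Power of GRIL

We begin with the shortest worms.

**Proposition 3.1.** *A pair lies in $\mathsf{PH}_r$ if and only if the rank of $H_i(K)\to H_i(L)$ differs for some $i$ and some $r$-learnable $K\subseteq L$. For all $d$ and $\ell$,*
$$\mathsf{PH}_r=\mathsf{GRIL}_r(d,1)\subseteq\mathsf{GRIL}_r(d,\ell).$$

*Proof.* A barcode is equivalent to the ranks between sublevel sets. Sublevel sets of learnable functions are learnable, and every learnable pair $K\subseteq L$ arises in this way. This proves the first claim. The rank over a cube is the rank between its extreme corners, so $\mathsf{GRIL}_r(d,1)\subseteq\mathsf{PH}_r$.

Given $K\subseteq L$, let $f$ be $-2\ell\mathbf 1$ on $K$, $\mathbf 0$ on $L\setminus K$, and $2\ell\mathbf 1$ elsewhere. On $W^\ell_\delta(\mathbf 0)$ with $0<\delta<2$, the complex at $\mathbf q$ is $L$ if $\mathbf q\ge\mathbf 0$ and $K$ otherwise. The kernel and cokernel of $H_i(K)\to H_i(L)$ give summands that vanish somewhere on the worm, and the remaining summand is constant. So the generalized rank is the rank of this map. Remark 2.4 gives $\mathsf{PH}_r\subseteq\mathsf{GRIL}_r(d,\ell)$. ∎

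### 3.1 Worm length

**Definition 3.2 (Fork).** A *fork* is a quadruple of subcomplexes with $A\cup B\subseteq K\subseteq L$. Its *rank* in degree $i$ is the dimension of the image in $H_i(L)$ of
$$\operatorname{im}\big(H_i(A)\to H_i(K)\big)\cap\operatorname{im}\big(H_i(B)\to H_i(K)\big).$$

This is the rank of a representation of a $D_4$ quiver in the sense of Kinser (2008). The next proof uses the boundary zigzags of Dey, Kim and Mémoli (2022). It shortens them by a Mayer–Vietoris argument, in the spirit of Carlsson et al. (2009) and Dey and Hou (2022).

**Proposition 3.3 (Fork formula).** *Let $f=(f_1,f_2)$ be a filtration function on $X$, and let $I\subseteq\mathbb R^2$ be any interval. In every degree, $\mathsf{rk}^f_i(I)$ is the rank of the fork*
$$
\begin{aligned}
L&=\textstyle\bigcup_{\mathbf q\in I}X_{\mathbf q},\\
K&=\{\sigma\in L:\text{ for every }\mathbf q\in I,\ f_1(\sigma)\le q_1\text{ or }f_2(\sigma)\le q_2\},\\
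A&=\{\sigma\in L: f_1(\sigma)\le q_1\text{ for every }\mathbf q\in I\},\\
B&=\{\sigma\in L: f_2(\sigma)\le q_2\text{ for every }\mathbf q\in I\}.
\end{aligned}
$$

*Proof.* Let $R\subseteq H_i(L)$ be the image in Definition 3.2. Let $\Phi$ be the composite $\varprojlim\to\varinjlim\to H_i(L)$. We show that $\operatorname{im}\Phi=R$, and that a section in $\ker\Phi$ already vanishes in the colimit.

*Step 1: $R\subseteq\operatorname{im}\Phi$.* Take cycles $a$ in $A$ and $b$ in $B$ with $a-b=\partial\gamma$ for a chain $\gamma$ in $K$. For $\mathbf q\in I$, put $K^j_{\mathbf q}=\{\sigma\in K:f_j(\sigma)\le q_j\}$. These two subcomplexes cover $K$, contain $A$ and $B$ respectively, and intersect inside $X_{\mathbf q}$.

Split $\gamma=\gamma^1+\gamma^2$ with $\gamma^j$ in $K^j_{\mathbf q}$. Then
$$a-\partial\gamma^1=b+\partial\gamma^2$$
is a cycle in $X_{\mathbf q}$. Another splitting changes $\gamma^1$ by a chain in $X_{\mathbf q}$, so the class $s_{\mathbf q}$ of this cycle is well defined. A splitting for $\mathbf q$ is also one for every larger point. Hence $s$ is a section, and $\Phi(s)=[a]$.

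*Step 2: $\operatorname{im}\Phi\subseteq R$.* Since $X$ is finite, some finite $F\subseteq I$ defines the same four subcomplexes as $I$. Enlarge $F$ to a finite connected subposet of $I$. List its minimal elements $\mathbf u^1,\dots,\mathbf u^m$ by increasing first coordinate, and put
$$\mathbf w^j=\mathbf u^j\vee\mathbf u^{j+1}=(u^{j+1}_1,u^j_2).$$

By connectedness, some element of $F$ lies above both a point $\mathbf u^t$ with $t\le j$ and a point $\mathbf u^{t'}$ with $t'>j$. That element lies above $\mathbf w^j$, so $\mathbf w^j\in I$.

Every $\mathbf q\in F$ lies above a minimal element, and thus has $q_1\ge w^j_1$ or $q_2\ge w^j_2$. Therefore $X_{\mathbf w^j}\subseteq K$. Also $X_{\mathbf u^1}\subseteq A$ and $X_{\mathbf u^m}\subseteq B$. The values of a section at $\mathbf u^1,\dots,\mathbf u^m$ thus have a common image in $H_i(K)$, which comes from both $A$ and $B$.

*Step 3: the kernel.* List the maximal elements $\mathbf v^1,\dots,\mathbf v^n$ of $F$ by increasing first coordinate. As in Step 2, the meets $\mathbf v^j\wedge\mathbf v^{j+1}=(v^j_1,v^{j+1}_2)$ lie in $I$.

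Suppose $\Phi(s)=0$, and let the cycle $z_0$ represent $s_{\mathbf v^1}$. Since $L=\bigcup_jX_{\mathbf v^j}$, we can write $z_0=\partial(e_1+\dots+e_n)$ with $e_j$ a chain in $X_{\mathbf v^j}$. Put
$$z_j=z_0-\partial(e_1+\dots+e_j)=\partial(e_{j+1}+\dots+e_n).$$
For $0<j<n$, the first expression is supported where $f_1\le v_1^j$, and the second where $f_2\le v_2^{j+1}$. So $z_j$ is a cycle in $X_{\mathbf v^j\wedge\mathbf v^{j+1}}$. The cycles $z_{j-1}$ and $z_j$ are homologous in $X_{\mathbf v^j}$, and $z_n=0$. Hence $s$ vanishes in the colimit. ∎

**Theorem 3.4 (Length two suffices).** *For labeled complexes $X,X'$, any $r\le\infty$ and any $\ell\ge2$, the following are equivalent:*

1. *$(X,X')\in\mathsf{GRIL}_r(2,\ell)$.*
2. *The generalized rank of some $r$-learnable bi-filtration differs over some interval of $\mathbb R^2$.*
3. *The rank of some $r$-learnable fork differs.*

*The equivalence holds degree by degree. In particular, $\mathsf{GRIL}_r(2,\ell)=\mathsf{GRIL}_r(2,2)$.*

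*Proof.* Clearly (1) implies (2). Membership in the subcomplexes of Proposition 3.3 depends only on $f(\sigma)$, so (2) implies (3).

Given a learnable fork, let $f_1$ be $-2\ell$ on $A$, $-3/2$ on $K\setminus A$, $0$ on $L\setminus K$, and $2$ elsewhere. Define $f_2$ in the same way with $B$ in place of $A$. For $3/4<\delta<3/2$, the worm $W^\ell_\delta(\mathbf 0)$ has three properties.

- It contains $\mathbf 0$ and no point above $(2,2)$.
- The minimum $-\ell\delta$ of each coordinate lies strictly between $-2\ell$ and $-3/2$.
- It contains $(-\delta,-\delta)$ and no point below $(-3/2,-3/2)$.

So Proposition 3.3 returns the given fork for all these $\delta$. Remark 2.4 now gives (1). ∎

If the fork consists of induced subcomplexes, this bi-filtration is lower-star. The discretized worms used in implementations are intervals, so (2) bounds their power too.

### 3.2 Message passing on graphs

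The *mass* of a 0-chain is the sum of its coefficients. It is constant along a section.

**Proposition 3.5.** *Let $f:G\to\mathbb R^d$ filter a graph, let $W$ be a worm, and put $L=\bigcup_{\mathbf q\in W}G_{\mathbf q}$. Call a component $C$ of $L$ active if $H_0(C\cap G_\bullet)$ has a section of nonzero mass over $W$. Then:*

1. *$\mathsf{rk}^f_0(W)$ is the number of active components.*
2. *If $d=2$ and $(A,B,K,L)$ is the fork of $W$, then $C$ is active exactly when $K\cap C$ contains a path from $A$ to $B$, possibly of length zero.*
3. *$\mathsf{rk}^f_1(W)=\beta_1\big(\bigcap_{\mathbf q\in W}G_{\mathbf q}\big)$.*

*Proof.* Over $W$, the degree-0 module is a direct sum over the components $C$. By Remark 2.3, all occurrences of a vertex define the same class in the colimit. Each edge of $C$ identifies the classes of its endpoints. So mass is an isomorphism from the colimit of this summand to $\mathbb F$, which proves (1).

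For (2), apply Proposition 3.3 to $C$. The images of $H_0(A)$ and $H_0(B)$ are spanned by the components of $K$ that they meet. Their intersection is spanned by the components meeting both.

For (3), all the spaces $H_1(G_{\mathbf q})$ are subspaces of $H_1(G)$. The limit is their intersection. Its inclusion into $H_1(G)$ factors through the colimit. ∎

Degree 1 on graphs was also treated by Dey and Xin (2024). We can now state the collapse.

**Theorem 3.6 (Collapse).** *Suppose that $d=2$, or $\ell=1$, or $\operatorname{char}\mathbb F=0$. For labeled graphs $G,G'$, the following are equivalent:*

1. *$(G,G')\in\mathsf{GRIL}_\infty(d,\ell)$.*
2. *$(G,G')\in\mathsf{PH}_\infty$.*
3. *The number of components of some $\infty$-learnable subgraph differs.*

*Proof.* Proposition 3.1 gives (3)⇒(2)⇒(1). It also reduces the case $\ell=1$ to the case $d=2$. Assume that (3) fails. Fix an $\infty$-learnable $f$ on $Z=G\sqcup G'$ and a worm $W$. We show that no rank over $W$ differs.

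Since the coloring $c=c_\infty$ is stable, walks lift: if $c(v)=c(v')$, every walk from $v$ has a counterpart from $v'$ with the same vertex and edge colors. The subgraph $L=\bigcup_{\mathbf q\in W}Z_{\mathbf q}$ is learnable. Hence two components $C,C'$ of $L$ that share a vertex color contain the same set of colors. We claim that if $C$ is active, then so is $C'$.

*Case $d=2$.* Take a path in $K\cap C$ from $A$ to $B$. Lift it from a vertex of $C'$ that has the color of its first vertex. Since $A,B,K$ are learnable, the lift is a walk in $K\cap C'$ from $A$ to $B$.

*Case $\operatorname{char}\mathbb F=0$.* For a vertex $v$ of $C$, let $T(v)$ be the average of the vertices of $C'$ with color $c(v)$. The linear map $T$ preserves mass, and sends 0-chains of $C\cap Z_{\mathbf q}$ to 0-chains of $C'\cap Z_{\mathbf q}$.

Let $e=uv$ be an edge of $C\cap Z_{\mathbf q}$. If $c(u)=c(v)$, then $T(u)=T(v)$. Otherwise, by stability, the edges of $C'$ with color $c(e)$ form a biregular bipartite graph of positive degrees between its vertices of colors $c(u)$ and $c(v)$. These edges lie in $Z_{\mathbf q}$, and the average of their boundaries is $T(v)-T(u)$. So $T$ induces a mass-preserving morphism $H_0(C\cap Z_\bullet)\to H_0(C'\cap Z_\bullet)$. This proves the claim.

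By the claim, the union of the active components is a learnable subgraph. Its number of components is $\mathsf{rk}^f_0(W)$, which therefore does not differ.

For degree 1, note that each vertex color class is a learnable subgraph, so its size does not differ. By stability, neither does the size of any edge color class. The subgraph $J=\bigcap_{\mathbf q\in W}Z_{\mathbf q}$ is learnable. Hence $\beta_1(J)=\beta_0(J)-|V(J)|+|E(J)|$ does not differ. ∎

Condition (3) extends the color-disconnecting sets of Immonen et al. (2023). The subgraph need not be induced, so the scalar filtration in (2) must be allowed to give edges their own values. The averaging argument comes from fractional isomorphism (Tinhofer, 1986; Butti and Dalmau, 2021).

**Corollary 3.7.** *Assume the hypothesis of Theorem 3.6, and let $k\ge2$. If $k$-WL does not distinguish two graphs, then neither does GRIL, even when the filtration may depend on the $k$-WL colors of vertices and edges.*

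*Proof.* On the given pair, the $k$-WL colors are definable in $C^{k+1}$. Adding them to the labels therefore preserves $C^{k+1}$-equivalence. In the relabeled pair, every learnable subgraph is definable in $C^2$. Reachability in it is definable with three variables, because the graphs have bounded size. So for each $s$, both graphs have equally many vertices in components of size $s$ of that subgraph. Thus condition (3) of Theorem 3.6 fails. ∎

## 4 Algorithm

Proposition 3.5 removes the need for zigzag persistence when computing GRIL on graphs.

**Algorithm 1: GraphRank**

**Input:** a graph with a bi-filtration function $f$, and a worm $W^\ell_\delta(\mathbf p)$.

1. For each simplex $\sigma$, compute $(x,y)=f(\sigma)-\mathbf p$.
2. Put $\sigma$ in $L$ if $x\le\ell\delta$, $y\le\ell\delta$ and $x+y\le2\delta$.
3. Put $\sigma\in L$ in $A$ if $x\le-\ell\delta$, and in $B$ if $y\le-\ell\delta$.
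4. Put $\sigma\in L$ in $K$ if $\sigma\in A\cup B$ or $x+y\le-2\delta$.
5. Mark the components of $K$ that meet both $A$ and $B$.

**Output:** in degree 0, the number of components of $L$ containing a marked component; in degree 1, $\beta_1(A\cap B)$.

Steps 2–4 are the definitions in Proposition 3.3, written out for a worm. Also $A\cap B=\bigcap_{\mathbf q\in W}G_{\mathbf q}$. Correctness follows from Proposition 3.5.

**Time complexity.** Three graph searches suffice, so the time is $O(n)$ for $n$ simplices. The bound per rank in Xin et al. (2023) is $O(n^\omega)$, where $\omega$ is the matrix multiplication exponent. Graph zigzag persistence gives $O(n\log n)$ (Dey, Hou and Parsa, 2023).

## 5 Separating Examples

Theorem 3.6 assumes unlimited depth, graphs as inputs, and a condition on $d$, $\ell$ and $\mathbb F$. We show that each assumption is needed. In all three examples, GRIL uses a lower-star filtration that depends only on vertex labels.

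### 5.1 Trees

As in the HourGlass dataset, the two inputs here are one graph with different attributes.

**Theorem 5.1.** *For every finite $r$, a tree on $8r+15$ vertices has two labelings that form a pair in $\mathsf{GRIL}_0(2,2)\setminus\mathsf{PH}_{2r}$. In particular, $\mathsf{PH}_r\subsetneq\mathsf{GRIL}_r(2,2)$ on graphs.*

*Proof.* Take the complete binary tree of depth 2. To each of its four vertices of depth 2, attach two *legs*, which are paths with $r+1$ edges. Label every non-leaf vertex by its depth. Label the leaves from left to right as follows:
$$G:\ ab\ \,ab\ \,aa\ \,bb,\qquad\qquad G':\ ab\ \,aa\ \,ab\ \,bb.$$

Let $A$ and $B$ consist of the leaves labeled $a$ and $b$. Let $K$ and $L$ be induced on depths at least 2 and at least 1, respectively. In degree 0, this fork has rank 1 on $G$ and rank 2 on $G'$. By Theorem 3.4, the pair lies in $\mathsf{GRIL}_0(2,2)$.

Give an edge the depth of its deeper endpoint. Define the *type* of a simplex as its dimension and depth, together with the leaf label of its leg if its depth is at least 3. In the vertex–edge incidence graph, a leaf edge has distance $2r+1$ from the start of its leg. So within $2r$ rounds, a leaf label influences only simplices of depth at least 3 on its own leg. By the symmetry of the tree, $c_{2r}$ is a function of type. Thus $2r$-learnable subgraphs are unions of types.

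Let $E$ be the four edges between depths 1 and 2, which form one type. Deleting $E$ makes $G$ and $G'$ isomorphic with types preserved, since both have branches $ab,ab,aa,bb$. Contracting $E$ does so too, since each contracted vertex carries two legs of each label.

For learnable $K\subseteq L$, the rank of $H_0(K)\to H_0(L)$ counts the components of $L$ that meet $K$. If $L$ omits $E$, the first isomorphism shows that the counts agree. If $L$ contains $E$, contraction preserves the count and the second isomorphism applies. Higher homology vanishes, so Proposition 3.1 finishes the proof. ∎

Colors on a pair of $n$-vertex trees stabilize in $O(n)$ rounds. By Theorem 3.6, this linear saving in depth is optimal up to a constant factor.

### 5.2 Clique complexes

**Theorem 5.2.** *There are two vertex-labeled graphs on 20 vertices whose clique complexes form a pair in $\mathsf{GRIL}_0(2,2)\setminus\mathsf{PH}_\infty$ over every field.*

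*Proof.* Let $V=\{0,\dots,5\}$, and take the lists of pairs $P_1=(01,23,45)$, $P_2=(12,34,50)$ and
$$P_3=\begin{cases}(03,30,12,24,45,51)&\text{for }X,\\ (01,12,20,34,45,53)&\text{for }X'.\end{cases}$$
For each entry of $P_j$, add a vertex adjacent to its two members. Call the set of these vertices $M_j$. Let $\Lambda$ be the resulting bipartite graph, and let $\Lambda_j$ be its subgraph induced on $V\cup M_j$.

Add a vertex $b$ adjacent to all of $\Lambda$, and a vertex $a$ adjacent to all of $\Lambda_3$. Label the vertices by their classes $V,M_1,M_2,M_3,\{a\},\{b\}$. The clique complex is the union of cones $(b*\Lambda)\cup(a*\Lambda_3)$.

Let $A$ and $B$ be induced on $\{a\}\cup V\cup M_1$ and $\{a\}\cup V\cup M_2$. Let $K$ be induced on the complement of $M_3$, and let $L$ be the whole complex. Then $K$ consists of two cones meeting in $V$, and $L$ of two cones meeting in $\Lambda_3$. Mayer–Vietoris identifies $H_1(K)\to H_1(L)$ with $\tilde H_0(V)\to\tilde H_0(\Lambda_3)$.

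The images of $H_1(A)$ and $H_1(B)$ consist of the vectors that sum to zero on each pair of $P_1$ and of $P_2$, respectively. Their intersection is spanned by $(1,-1,1,-1,1,-1)$.

In $X$, the components of $\Lambda_3$ meet $V$ in $\{0,3\}$ and $\{1,2,4,5\}$, and this vector sums to zero on both. In $X'$, they meet $V$ in $\{0,1,2\}$ and $\{3,4,5\}$, and the sums are $1$ and $-1$. So the fork has rank 0 on $X$ and rank 1 on $X'$, and Theorem 3.4 applies. Appendix A shows that the pair is not in $\mathsf{PH}_\infty$. ∎

### 5.3 Three parameters

We use the $\mathbb Z_p$ version of the graphs of Cai et al. (1992). Linear algebra is known to separate such graphs, for example through rank logic (see Grädel and Pakusa, 2015) or through sections of linearized presheaves (Ó Conghaile, 2022). Here a single worm and a fixed filtration do so.

**Theorem 5.3.** *Let $\operatorname{char}\mathbb F=p>0$, $d\ge3$ and $\ell\ge2$. There are $\varepsilon>0$, a center $\mathbf p$, and values $f(0),\dots,f(d)\in\mathbb R^d$ with the following property. For infinitely many $n$, there are $n$-vertex graphs $G,G'$ with vertex labels in $\{0,\dots,d\}$ such that:*

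1. *For the lower-star filtration defined by these values, $\lambda^f_0(\mathbf p,1,\ell)$ is at least $d+\frac1{2d}$ on $G$ and at most $d$ on $G'$.*
2. *$k$-WL does not distinguish $G$ and $G'$ for any $k\le\varepsilon n$.*

*Proof.* **The graphs.** Let $\Gamma$ be a connected $N$-fold cover of the complete graph on $\{0,\dots,d\}$, with $p\nmid N$. Label each vertex of $\Gamma$ by its image. Any two label classes are then joined by a perfect matching.

For $b:V(\Gamma)\to\mathbb Z_p$, define a graph $G_b$ as follows. Its vertices are the pairs $(x,\phi)$, where $x\in V(\Gamma)$ and $\phi$ maps the neighbors of $x$ to $\mathbb Z_p$ with $\sum_y\phi(y)=b(x)$. Such a vertex has the label of $x$. Join $(x,\phi)$ to $(y,\psi)$ if $xy$ is an edge of $\Gamma$ and $\phi(y)+\psi(x)=0$.

Let $G=G_0$, and let $G'=G_b$ with $b$ the indicator of one vertex $x_0$. Both have $n=(d+1)Np^{d-1}$ vertices. Appendix B chooses $\Gamma$ so that (2) holds.

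**The filtration.** Put $f(0)=\mathbf 0$. For $j\ge1$, let $f(j)$ have $j$th coordinate $1$ and all other coordinates $-\ell(d+1)$. Put $\theta=1-\frac1{2d}$ and $\mathbf p=(\theta+d)\mathbf 1$.

The graph at $\mathbf q$ is induced on the labels present there. On worms around $\mathbf p$ of width at most $d+1$, a label $j\ge1$ is present exactly when $q_j\ge1$. Label $0$ is present exactly when $\mathbf q\ge\mathbf 0$.

**A section for $G$.** Let $\delta=d+\frac1{2d}$. Every $\mathbf q\in W^\ell_\delta(\mathbf p)$ has coordinate sum at least $d(\theta+d-\delta)=d-1$. If all its coordinates are below 1, then all are positive. So some label is present at every $\mathbf q$.

The vertices $(x,0)$ span a copy of $\Gamma$. Let $z_j$ be the sum of those with label $j$. When labels $i$ and $j$ are both present, the matching makes $z_i$ and $z_j$ homologous. Choosing any present label $j$ thus defines a section $s_{\mathbf q}=[z_j]$. Its mass is $N\ne0$, so the rank over this worm is positive.

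**No section of nonzero mass for $G'$.** Let $s$ be a section over $W^\ell_d(\mathbf p)$. With $\mathbf e_j$ the standard basis vectors, put
$$\mathbf q^0=\theta\mathbf 1,\qquad \mathbf q^j=\theta\mathbf 1+(d\,\mathbf e_j-\mathbf 1)\quad(1\le j\le d).$$
These points are bottom corners of cubes of the worm. They lie below $\mathbf p$, so their pairwise joins lie in the worm too.

Only label $j$ is present at $\mathbf q^j$. Only labels $i$ and $j$ are present at $\mathbf q^i\vee\mathbf q^j$. For $i,j\ge1$ this uses $d\ge3$: a third coordinate stays negative and excludes label $0$.

The graph at $\mathbf q^j$ has no edges. So the classes $s_{\mathbf q^j}$ assign a weight $\mu(x,\phi)\in\mathbb F$ to every vertex of $G'$. The graph at $\mathbf q^i\vee\mathbf q^j$ is a disjoint union of complete bipartite graphs, one for each matching edge $xy$ and each $t\in\mathbb Z_p$. Compatibility of $s$ gives, for every edge $xy$ of $\Gamma$ and every $t$,
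$$\sum_{\phi:\,\phi(y)=t}\mu(x,\phi)=\sum_{\psi:\,\psi(x)=-t}\mu(y,\psi).\tag{$*$}$$

Sum $(*)$ over $t$. Since $\Gamma$ is connected, $m=\sum_\phi\mu(x,\phi)$ is independent of $x$.

Next, using $\mathbb Z_p\subseteq\mathbb F$, put $F(x,y)=\sum_\phi\phi(y)\mu(x,\phi)$. Multiplying $(*)$ by $t$ and summing gives $F(x,y)=-F(y,x)$. Therefore
$$0=\sum_x\sum_{y\sim x}F(x,y)=\sum_xb(x)\,m=m.$$
Every section thus has mass $Nm=0$. No component is active, so the rank over $W^\ell_d(\mathbf p)$ is zero by Proposition 3.5. This proves (1). ∎

The bound in (2) is optimal up to a constant factor, since $n$-WL identifies every $n$-vertex graph. Combining it with Theorem 3.6 and Corollary 3.7 gives a classification.

**Corollary 5.4.** *Let $d\ge2$. On graphs, $\mathsf{GRIL}_\infty(d,\ell)=\mathsf{PH}_\infty$ if and only if $d=2$, or $\ell=1$, or $\operatorname{char}\mathbb F=0$. In these cases GRIL is bounded by 2-WL. In all other cases it is bounded by no $k$-WL, even without message passing.*

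## 6 Conclusion

With a learned bi-filtration, worms longer than 2 add no separating power. On graphs, the second parameter can replace linearly many message-passing layers, but it separates nothing that a deep enough network with 1-parameter persistence cannot. A lasting gain comes from passing to clique complexes, or from a third parameter in positive characteristic.

These results concern which pairs of inputs can be separated. They do not address optimization or generalization, and they are consistent with empirical gains of GRIL on fixed filtrations. We leave open whether, in positive characteristic, the expressive power on graphs keeps growing beyond three parameters.

## Appendix A: One-parameter persistence in Theorem 5.2

In both complexes, a vertex of $V$ has $1,1,2$ neighbors in $M_1,M_2,M_3$, and a vertex of $M_j$ has two neighbors in $V$. Corresponding classes have equal sizes. It follows that $c_0$ is already stable on $X\sqcup X'$.

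Call a submatrix of a boundary matrix a *block* if its rows and columns are unions of color classes. Write $\partial[R,C]$ for the submatrix with rows $R$ and columns $C$. For $K\subseteq L$, the rank of $H_i(K)\to H_i(L)$ is
$$\dim C_i(K)-\operatorname{rank}\partial_i[X,K]-\operatorname{rank}\partial_{i+1}[X,L]+\operatorname{rank}\partial_{i+1}[X\setminus K,L].$$
By Proposition 3.1, it suffices to show that corresponding blocks of $X$ and $X'$ have equal ranks.

**Blocks of $\partial_1$.** Consider rows $U$ and columns $E$, and form the spanning subgraph with edge set $E$. The rank is $|U|$ minus the number of its components contained in $U$. The two 1-skeleta differ only in the edges of $\Lambda_3$, so there are three cases.

- $E$ omits the edges of $\Lambda_3$. Then the two spanning subgraphs coincide.
- $E$ contains them and no other edge touching $V\cup M_3$. Then each subgraph has two components on $V\cup M_3$, each meeting both classes. All other components coincide.
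- $E$ contains them and another class touching $V\cup M_3$. Then $V\cup M_3$ lies in one component. Indeed, a class of cone edges joins the two components of $\Lambda_3$, and $\Lambda_1\cup\Lambda_3$ and $\Lambda_2\cup\Lambda_3$ are connected in both complexes. So the partitions into components coincide.

In each case the ranks agree.

**Blocks of $\partial_2$.** A 2-chain has the form $b*x+a*y$, where $x=x_1+x_2+x_3$ with $x_j\in C_1(\Lambda_j)$, and $y\in C_1(\Lambda_3)$. Its boundary is $x+y-b*\partial x-a*\partial y$.

The kernel of a block is therefore cut out by some of the equations $x_j=0$, $y=0$ and $x_3+y=0$, together with
$$(\partial x)|_U=0,\qquad(\partial y)|_{U'}=0.$$
Here $U$ and $U'\subseteq V\cup M_3$ are unions of vertex classes.

If $x_3+y=0$ is not imposed, the conditions on $x$ and on $y$ are independent. If it is imposed, substitute $y=-x_3$ and distinguish two cases.

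- If $V\not\subseteq U'$, the displayed equations become $(\partial x)|_{U\cup U'}=0$.
- If $V\subseteq U'$, they become the independent conditions $(\partial x_3)|_{U\cup U'}=0$ and $(\partial(x_1+x_2))|_U=0$.

In every case the kernel is a direct sum of kernels of blocks of $\partial_1$, chosen in the same way for $X$ and $X'$. Its dimension is thus the same in both. ∎

## Appendix B: The Weisfeiler–Leman bound in Theorem 5.3

**Choosing $\Gamma$.** Amit and Linial (2006) proved that for every connected graph with more edges than vertices, there is $\xi>0$ such that a random $N$-fold cover has edge expansion at least $\xi$ with probability tending to 1. Here expansion at least $\xi$ means that every set $T$ of at most half the vertices has at least $\xi|T|$ outgoing edges.

This applies to the complete graph on $d+1\ge4$ vertices. Choose such a cover $\Gamma$ with $N$ large and $p\nmid N$. It is connected and $d$-regular, with $\nu=(d+1)N$ vertices.

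Let $h<\xi\nu/(d+\xi)$. For every set $S$ of at most $h$ vertices, $\Gamma-S$ has a component $\Gamma_S$ with more than $\nu/2$ vertices. Otherwise, summing the expansion bound over its components gives $\xi(\nu-|S|)\le d|S|$, a contradiction. Note that $S\subseteq S'$ implies $\Gamma_{S'}\subseteq\Gamma_S$.

**The game.** We use the bijective game with $h$ pairs of pebbles. In each round, Spoiler lifts a pair and Duplicator chooses a bijection between the two vertex sets. Spoiler then places the pair on a vertex and its image. If Duplicator can always keep the pebbled correspondence a partial isomorphism, then the graphs are $C^h$-equivalent (Hella, 1996).

A *flow* is a $\mathbb Z_p$-valued function $\eta$ on ordered pairs of adjacent vertices of $\Gamma$, with $\eta(x,y)=-\eta(y,x)$. It has its *defect* at $z$ if, for all $x$,
$$\sum_{y\sim x}\eta(x,y)=[x=x_0]-[x=z].$$
In that case, $(x,\phi)\mapsto(x,\phi+\eta(x,\cdot))$ is a label-preserving isomorphism between the parts of $G$ and $G'$ over $\Gamma-z$. Adding a unit flow along a path from $z$ to $z'$ moves the defect to $z'$.

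Let $S$ be the set of vertices of $\Gamma$ under the pebbles. Duplicator maintains a flow $\eta$ whose defect lies in $\Gamma_S$ and whose isomorphism matches the pebbles. Initially $\eta=0$. Lifting a pair preserves this property.

For each $x\in V(\Gamma)$, Duplicator moves the defect along a path in $\Gamma_S$ to a vertex of $\Gamma_{S\cup\{x\}}$. The resulting flow $\eta_x$ agrees with $\eta$ on all edges incident to $S$, and its defect is not $x$. Hence
$$(x,\phi)\mapsto(x,\phi+\eta_x(x,\cdot))$$
is a bijection from $V(G)$ to $V(G')$, and Duplicator plays it. If Spoiler places the pair over $x$, the property holds again with $\eta_x$.

So $G$ and $G'$ are $C^h$-equivalent, and $(h-1)$-WL does not distinguish them. Since $n=\nu p^{d-1}$, we can take $h-1\ge\varepsilon n$ for some $\varepsilon>0$ depending only on $d$ and $p$. ∎
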